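# CUMULATIVE LOSS AND THE GEOMETRY OF DATA: LOWER BOUNDS FOR MEMORIZATION PROXIES IN THE KERNEL REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cumulative Sample Loss (CSL) is a nearly free score for estimating memorization and finding mislabeled examples. We prove limits on how accurate it can be. We study binary classification with separated classes and symmetric label noise, using the Laplace kernel or the ReLU neural tangent kernel in fixed dimension, as the sample size grows. For square-loss gradient descent run to interpolation, the AUROC of CSL for mislabel detection stays bounded away from 1 on *every* non-atomic input distribution. On unbalanced hierarchies of subpopulations it tends to 1/2, and at convergence the cosine similarity between CSL and leave-one-out memorization tends to 0. For the Laplace kernel on the line, the cumulative input gradient and curvature fail on these hierarchies too. For cross-entropy SGD with polynomially many steps, we construct distributions on which CSL, computed from clipped losses, has AUROC at most 1/2 + ε. Under the square loss, mislabel detection can be repaired at no cost: weighting step *t* by 1/(*t* + 1) gives AUROC tending to 1 whenever the data have constant local dimension. No other nonincreasing power weight has this guarantee.

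## 1 INTRODUCTION

Overparameterized models fit every training label, including the wrong ones. Feldman (2020) measures this memorization by removing a sample and retraining, which is too costly for routine use. Anonymous (n.d.), our source paper, instead sums a sample's loss, input gradient or input curvature over one training run. It derives inequalities relating these three orders of loss to learning time and memorization, and reads them as linear relationships. On CIFAR-100, CSL reaches cosine similarity 0.88 with memorization and AUROC near 0.99 for mislabel detection.

Could sharper theory turn these numbers into guarantees, at least for large samples and well-separated classes? We show that in the kernel regime it cannot. A sample's loss curve has a long plateau. The label noise sets its height, and the distance to neighboring inputs sets its length. CSL measures the product, in which the length can overwhelm the height. Our contributions are:

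- For square-loss training, we bound CSL on both sides by nearest-neighbor distances, and show that its AUROC tends to 1 on no non-atomic distribution with separated classes.
- We give fixed distributions on which CSL detects mislabels at chance level and matches memorization worse than a constant score does. For the Laplace kernel on the line, this holds for all three orders of loss.
- For cross-entropy SGD and clipped recorded losses, we show that no AUROC above 1/2 can be guaranteed.
- For square-loss training, we show that harmonic time weights recover the mislabeled samples on data of constant local dimension, including the hierarchies on which CSL is at chance.

## 2 NOTATION AND BACKGROUND

**Notation.** Limits are taken as the sample size $m\to\infty$, with the kernel, distribution, noise rate and step size fixed. We use $O_P$ and $o_P$ for orders in probability. The inputs are $X=(x_1,\dots,x_m)$, and $\delta_N(i)$ is the distance from $x_i$ to its $N$-th nearest other input.

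**Rough Kernels.** Let $k$ be a kernel on a compact set $\mathcal X\subset\mathbb R^d$, with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. We call $k$ *rough* if, for some $C\ge1$:

- **(K1)** $(f(x)-f(x'))^2\le C\|f\|^2|x-x'|$ for all $f\in\mathcal H$.
- **(K2)** For every $x$ and $0<r\le\operatorname{diam}\mathcal X$, some $\varphi\in\mathcal H$ has $\varphi(x)=1$, vanishes at distance $\ge r$ from $x$, and satisfies $\|\varphi\|^2\le C/r$.

The Laplace kernel $e^{-|x-x'|}$ is rough. So is the normalized neural tangent kernel (NTK; Jacot et al., 2018) of a fully connected ReLU network with biases on the sphere. See Appendix A.

**Data.** The inputs are i.i.d. from a non-atomic law $\mu$. The clean label is a function $y^*\in\mathcal H$ equal to $\pm1$ on the support of $\mu$. For the two kernels above, this means that the classes are at positive distance. The observed label $y_i$ is $y^*(x_i)$, flipped independently with probability $\rho\in(0,1/2)$. We write $z_i=(x_i,y_i)$.

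**Square-Loss Model.** Take a rough kernel and data as above. Starting at $f_0=0$, with step size $\eta\in(0,1]$, run

$$f_{t+1}=f_t+\frac\eta m\sum_i r_t(i)\,k(x_i,\cdot),\qquad r_t(i)=y_i-f_t(x_i).$$

The sample loss is $r_t(i)^2$. The horizon $T=T_m$ is either infinite or any deterministic sequence with $\mathbb E\,r_T(1)^2\to0$.

**Memorization.** For $T=\infty$, training converges to the minimum-norm interpolant. Let $\hat y_i$ be the sign at $x_i$ of the interpolant trained without $z_i$, with $\operatorname{sign}0=1$. Feldman's score is then $\mathrm{mem}(z_i)=\mathbf 1\{\hat y_i\ne y_i\}$.

**AUROC.** For a score $s=(s_1,\dots,s_m)$, $\mathrm{AUROC}(s)$ is the probability that $s_1>s_2$, given that $z_1$ is mislabeled and $z_2$ is clean. Ties count one half. For $\mathrm{AUROC}_{\rm mem}(s)$ we condition instead on $\mathrm{mem}(z_1)=1$ and $\mathrm{mem}(z_2)=0$.

**Local Dimension.** Let $B(x,r)$ be the closed ball. We say $\mu$ *has local dimensions* if $D(x)=\lim_{r\to0}\log\mu(B(x,r))/\log r$ exists in $(0,\infty)$ almost everywhere. It is *$D$-regular* if $\mu(B(x,r))$ is within constant factors of $r^D$ for all $r\le1$ and all $x$ in its support.

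**Unbalanced Hierarchy.** Fix positive probabilities $p_1,\dots,p_B$, not all equal, and $c_0,\lambda\in(0,1)$. Draw an infinite address $\omega$ with i.i.d. digits from $p$, and put $x=\iota(\omega)$. The map $\iota$ must satisfy

$$c_0\lambda^n\le|\iota(\omega)-\iota(\omega')|\le\lambda^n/c_0,$$

where $n$ is the length of the longest common prefix. Thus each subpopulation splits into smaller ones of unequal frequency. An example is the middle-thirds Cantor set with biased digits, a standard multifractal (Falconer, 1997). Every such hierarchy has constant local dimension (Appendix C.3).

## 3 RELATED WORK

Scores accumulated during training were used by Pleiss et al. (2020) and Jiang et al. (2021), and input curvature by Garg et al. (2024). Ravikumar et al. (2025; 2026) develop the source paper's inequalities for CSL and the Cumulative Sample Gradient (CSG). Chakrabartty et al. (2026) extend them to adversarial distance and membership inference. These inequalities do not determine the resulting ranking of samples, which is our subject.

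Positive results on label noise concern early training or the small-loss criterion (Li et al., 2020; Liu et al., 2020; Gui et al., 2021). Boncoraglio & Zdeborová (2026) study early stopping for kernel gradient flow. Favero (2025) derives a memorization timescale for diffusion models from the local behavior of the kernel.

The closest lower bounds are those of Rakhlin & Zhai (2019) and Buchholz (2022). They show that kernel interpolation is inconsistent in fixed dimension, for densities bounded above and below. Our use of bumps at the nearest-neighbor scale follows theirs. Their bounds concern the test error of the final model and do not limit scores of the trajectory: Theorem 4.6 extracts a consistent detector from that same trajectory. To our knowledge, the limits below are the first of their kind for cumulative proxies.

## 4 LEARNING DYNAMICS AND DATA GEOMETRY

### 4.1 WEIGHTED MEMORIZATION PROXIES

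The model quickly learns the regression function $(1-2\rho)y^*$. A clean sample then has loss near $4\rho^2$, and a mislabeled one has loss near $4(1-\rho)^2$. Both losses persist until the model can distinguish the input from its neighbors, which takes roughly $m/\delta_1(i)$ steps. To control how much this duration matters, define

$$\mathrm{CSL}_a(z_i)=\sum_{t=0}^T\frac{r_t(i)^2}{(t+1)^a},\qquad a\ge0.$$

The source paper's proxy is $\mathrm{CSL}_0$.

For the Laplace kernel on the line, the function $\ell_t(x)=(f_t(x)-y_i)^2$ has one-sided derivatives $\partial_\pm$ at $x_i$. We define the higher orders by

$$\mathrm{CSG}(z_i)=\sum_{t\le T}\frac{(\partial_+\ell_t)^2+(\partial_-\ell_t)^2}2,\qquad \mathrm{Curv}(z_i)=\sum_{t\le T}|\partial_+\ell_t-\partial_-\ell_t|.$$

The last summand is the limit, as $\varepsilon\to0$, of $\varepsilon$ times the absolute finite-difference curvature with step $\varepsilon$.

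### 4.2 THEORETICAL ANALYSIS

#### 4.2.1 CSL AND NEAREST NEIGHBORS

**Theorem 4.1** (Neighbor distances bound CSL)**.** *Consider the square-loss model with $0\le a<1$. For every $\gamma>0$ there are $N$ and $c>0$ such that, for all large $m$, with probability at least $1-\gamma$,*

$$c\left(\frac m{\delta_N(i)}\right)^{1-a}\le\mathrm{CSL}_a(z_i)\le\frac1c\left(\frac m{\delta_1(i)}\right)^{1-a}.$$

**Sketch of Proof.** By (K1), early predictions at $x_i$ are tied to those at its neighbors, so its noise cannot yet be fitted. By (K2), the total cost of fitting that noise is bounded by the norm of a bump. See Appendix C.1.

**Interpreting Theory.** Neither side of the bound involves a label.

**Theorem 4.2** (CSL is inconsistent on every distribution)**.** *Consider the square-loss model with $0\le a<1$. There is $c=c(\rho,a,d,C)>0$, independent of $\mu$ and $y^*$, such that*

$$\limsup_m\mathrm{AUROC}(\mathrm{CSL}_a)\le1-c.$$

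**Sketch of Proof.** Every law on $\mathbb R^d$ puts a constant fraction of samples in unusually tight clusters. A clean sample in such a cluster tends to outscore an ordinary mislabeled one. See Appendix C.2.

**Interpreting Theory.** More data cannot remove the error, even for uniform inputs. Theorem 4.6 shows that the loss curves do contain the missing information.

#### 4.2.2 CHANCE-LEVEL DETECTION AND MEMORIZATION

**Theorem 4.3** (CSL falls to chance)**.** *Consider the square-loss model with $0\le a<1$.*

1. *If $\mu$ has local dimensions, then $\limsup_m|\mathrm{AUROC}(\mathrm{CSL}_a)-\frac12|\le\frac12\Pr[D(x_1)=D(x_2)]$.*
2. *If $\mu$ is an unbalanced hierarchy, then $\mathrm{AUROC}(\mathrm{CSL}_a)\to\frac12$.*
3. *If $\mu$ is an unbalanced hierarchy and $T=\infty$, the cosine similarity of $\mathrm{CSL}_a$ with $\mathrm{mem}$ tends to 0 in probability. A constant score has cosine similarity at least $\sqrt\rho-o_P(1)$.*

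**Sketch of Proof.** In a hierarchy, $\log\delta_N(i)$ fluctuates across samples on the scale $\sqrt{\log m}$. Labels affect $\log\mathrm{CSL}_a$ only by $O_P(1)$. The score's norm concentrates on a vanishing fraction of samples, while a fraction at least $\rho-o_P(1)$ is memorized. See Appendix C.3.

**Interpreting Theory.** Part 1 caps the AUROC at $\frac12+\frac1{2J}$ on an equal mixture of $J$ regular components of different dimensions. Image data appear to have varying intrinsic dimension (Brown et al., 2023). Part 2 shows that any fixed imbalance in a hierarchy suffices for complete failure, even when the dimension is constant.

**Theorem 4.4** (Higher orders fall to chance)**.** *Consider the square-loss model with the Laplace kernel on $[0,1]$, an unbalanced hierarchy, and $T=\infty$. For each $s\in\{\mathrm{CSL}_0,\mathrm{CSG},\mathrm{Curv}\}$,*

$$\mathrm{AUROC}(s)\to\tfrac12,\qquad\mathrm{AUROC}_{\rm mem}(s)\to\tfrac12,\qquad\cos(s,\mathrm{mem})\to0\ \text{ in probability}.$$

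**Sketch of Proof.** The three scores have orders $m/\delta_1$, $m/\delta_1^3$ and, up to a logarithm, $m/\delta_1^2$. A sample is memorized exactly when its nearest neighbor has the other label. See Appendix C.4.

**Interpreting Theory.** The three proxies asymptotically rank the samples identically, and that ranking is uninformative about memorization. Agreement among the orders of loss therefore does not show that they measure memorization.

#### 4.2.3 CROSS-ENTROPY AND SGD

Let $\psi(u)=\log(1+e^{-u})$. Run SGD from $f_0=0$ on the losses $\ell_t(i)=\psi(y_if_t(x_i))$, with step size $\eta\in(0,1]$ and one independent uniform index per step. The source paper's memorization bounds assume a bounded loss, so we record

$$\mathrm{CSL}^L(z_i)=\sum_{t\le T}\min\{\ell_t(i),L\}$$

for a fixed $L>0$. Training itself is not clipped.

**Theorem 4.5** (Cross-entropy gives no guarantee above chance)**.** *Take a rough kernel and data as in Section 2. Let $\mu$ be an equal mixture of $D_j$-regular laws with disjoint compact supports, where $1\le D_1<\dots<D_J$. Put $\beta_j=1/D_j$, and assume $\beta_1+\beta_j<2\beta_{j-1}$ for $2\le j\le J$. If $m^{1+\beta_1}\le T\le m^{O(1)}$, then*

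$$\limsup_m\mathrm{AUROC}(\mathrm{CSL}^L)\le\frac12+\frac1{2J}.$$

**Sketch of Proof.** Exchanging the labels of two nearby samples changes the objective by a small linear term. Comparing the two runs shows that clean samples keep a constant loss for a long time. A norm bound shows that higher-dimensional components accumulate much less loss. See Appendix C.5.

**Interpreting Theory.** For $J=2$ the dimension condition is automatic, so a curve and a surface already cap the AUROC at $3/4$. For any $J$, take $\beta_j=1-(3^{j-1}-1)/(2\cdot3^J)$. Four-corner Cantor sets in the plane realize these dimensions.

#### 4.2.4 HARMONIC WEIGHTS

**Theorem 4.6** (Harmonic weights recover the label noise)**.** *In the square-loss model, suppose that $\mu$ has local dimensions. Then, in probability,*

$$\frac{\mathrm{CSL}_1(z_i)}{\log m}\to\Big(1+\frac1{D(x_i)}\Big)\times\begin{cases}4\rho^2&z_i\text{ clean},\\4(1-\rho)^2&z_i\text{ mislabeled}.\end{cases}$$

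*Hence $\mathrm{AUROC}(\mathrm{CSL}_1)\to1$ if $D$ is constant. The same holds if $D\ge1$ almost everywhere and $\rho\le\sqrt2-1$.*

**Sketch of Proof.** Harmonic weights replace the plateau's length by its logarithm, which is $(1+1/D(x_i)+o_P(1))\log m$. See Appendix C.6.

**Interpreting Theory.** On an unbalanced hierarchy, one training run gives limiting AUROC $1/2$ for every $a\in[0,1)$ and limiting AUROC 1 for $a=1$. The harmonic score needs neither the noise rate nor a well-chosen early checkpoint.

**Theorem 4.7** (Faster decay also fails)**.** *Consider the square-loss model with the Laplace kernel on $[0,1]$. For every $a>1$ there is a $1$-regular distribution with separated classes on which $\limsup_m\mathrm{AUROC}(\mathrm{CSL}_a)\le0.9$.*

**Sketch of Proof.** Summable weights effectively see a bounded number of steps. If the classes are close, the model predicts the majority label during those steps. See Appendix C.7.

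**Remark on Assumptions.** Our results concern fixed kernels and do not cover feature learning. The memorization results and Theorem 4.6 are proved only for the square loss. We do not refute the source paper's inequalities, which have additive slack and, for the higher orders, assume input smoothness that rough kernels lack. We limit the guarantees that can be drawn from such inequalities. The limits can also be slow. In a hierarchy, a factor $e^{\Theta(\sqrt{\log m})}$ must overcome the plateau ratio $(1-\rho)^2/\rho^2$, so high AUROC at moderate $m$ is compatible with our theorems. We report no experiments.

**Key Theory Takeaways.** In the square-loss model: (1) CSL is governed by neighbor distances. (2) It is never a consistent mislabel detector, and it can be asymptotically useless. (3) Among exponents $a\ge0$, only $a=1$ is consistent for all rough kernels and all data of constant local dimension.

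## 5 CONCLUSION

For CSL in the square-loss kernel model, the trivial values of AUROC $1/2$ and cosine similarity 0 cannot be improved without assumptions on the input geometry. Measuring training time logarithmically removes this obstruction for mislabel detection on data of constant local dimension. Whether it also does so under cross-entropy or feature learning remains open.

## REFERENCES

Anonymous. Memorization and the orders of loss: A learning dynamics perspective. Manuscript under double-blind review, n.d.

F. Boncoraglio and L. Zdeborová. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846, 2026.

B. Brown et al. Verifying the union of manifolds hypothesis for image data. *ICLR*, 2023.

S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

A. Chakrabartty et al. Learning dynamics reveal adversarial distance and membership risk. arXiv:2612.39494, 2026.

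L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

K. Falconer. *Techniques in Fractal Geometry*. Wiley, 1997.

A. Favero. The physics of data and tasks: Theories of locality and compositionality in deep learning. arXiv:2510.06106, 2025.

V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

I. Garg, D. Ravikumar, and K. Roy. Memorization through the lens of curvature of loss function around samples. *ICML*, 2024.

A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. *NeurIPS*, 2020.

X.-J. Gui, W. Wang, and Z.-H. Tian. Towards understanding deep learning from noisy labels with small-loss criterion. *IJCAI*, 2021.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

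A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

Z. Jiang, C. Zhang, K. Talwar, and M. Mozer. Characterizing structural regularities of labeled data in overparameterized models. *ICML*, 2021.

M. Li, M. Soltanolkotabi, and S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. *AISTATS*, 2020.

S. Liu, J. Niles-Weed, N. Razavian, and C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. *NeurIPS*, 2020.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Pleiss, T. Zhang, E. Elenberg, and K. Weinberger. Identifying mislabeled data using the area under the margin ranking. *NeurIPS*, 2020.

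A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

D. Ravikumar, E. Soufleri, A. Hashemi, and K. Roy. Towards memorization estimation: Fast, formal and free. *ICML*, 2025.

D. Ravikumar, E. Soufleri, A. Hashemi, and K. Roy. Memorization through the lens of sample gradients. *ICLR*, 2026.

# APPENDIX

## A ADDITIONAL BACKGROUND

**Examples of Rough Kernels.** For the Laplace kernel, $\|k(x,\cdot)-k(x',\cdot)\|^2\le2|x-x'|$, which gives (K1). Its squared norm on $\mathbb R^d$ is a constant multiple of $\int|\hat f(w)|^2(1+|w|^2)^{(d+1)/2}dw$. A fixed smooth bump rescaled to a bounded radius $r$ therefore has squared norm $O(1/r)$. Restriction to $\mathcal X$ does not increase the norm, which gives (K2).

On the sphere, the ReLU NTK with biases, at any depth, has the same RKHS as the Laplace kernel (Geifman et al., 2020; Chen & Xu, 2021, Theorem 1). The two norms are equivalent by the closed graph theorem, so both properties transfer.

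**Interpolation.** The inputs are almost surely distinct, so (K2) makes the Gram matrix $K$ invertible. The smallest squared norm of a function with values $v$ on $X$ is $v^\top K^{-1}v$. In particular,

$$(K^{-1})_{ii}\le C/\delta_1(i).\tag{1}$$

**Signal and Noise.** Put $h=(1-2\rho)y^*$ and $\xi_i=y_i-h(x_i)$. Given $X$, the $\xi_i$ are independent and centered, with variance $\sigma^2=4\rho(1-\rho)\le1$. Moreover, $y_i\xi_i=|\xi_i|$ equals $2\rho$ for a clean sample and $2(1-\rho)$ otherwise.

Let $P_t=(I-\eta K/m)^t$, so that $0\preceq P_t\preceq I$. In the square-loss model,

$$r_t=P_ty=b_t+\nu_t,\qquad b_t=P_th(X),\qquad\nu_t=P_t\xi.$$

Conditioning on the noise status of two samples multiplies probabilities by at most a constant, so it preserves all $O_P$ and $o_P$ statements.

## B THE PLATEAU OF A LOSS CURVE

Define

$$n_N(i)=\Big\lfloor\frac m{C\eta N\delta_N(i)}\Big\rfloor,\qquad\tau(i)=\frac{Cm}{\eta\,\delta_1(i)}.$$

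For fixed $N$, both tend to infinity uniformly, since $\mathcal X$ is bounded.

**Lemma B.1** (The plateau lasts)**.** *If $t\le n_N(i)$, then $\|(I-P_t)e_i\|^2\le4/N$. For fixed $N\ge16$, $\Pr[T<n_N(i)]\to0$.*

**Proof.** For a unit vector $v$, let $g$ be the minimum-norm function with values $(I-P_t)v$ on $X$. Then $\sum_jg(x_j)^2\le1$. Since $(1-(1-u)^t)^2\le tu$ on $[0,1]$,

$$\|g\|^2=v^\top(I-P_t)^2K^{-1}v\le\eta t/m.$$

For each of the $N$ nearest neighbors $j$, (K1) gives $g(x_i)^2\le2g(x_j)^2+2C\delta_N(i)\|g\|^2$. Averaging over $j$ gives $g(x_i)^2\le4/N$. The supremum over $v$ proves the first claim.

On the event $T<n_N(i)$, it follows that $\|P_Te_i\|\ge1/2$, and hence $\mathbb E[r_T(i)^2\mid X]\ge\sigma^2/4$. The assumption on the horizon gives the second claim. ∎

**Lemma B.2** (The plateau ends)**.** *We have $\sum_{t\ge0}\|P_te_i\|^2\le\tau(i)$ and $\mathbb E\sum_{t\ge0}b_t(i)^2\le\|h\|^2/\eta$.*

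**Proof.** We have $\sum_tP_t^2\preceq\sum_tP_t=(m/\eta)K^{-1}$, so (1) gives the first claim. The same matrix inequality gives $\sum_t\|b_t\|^2\le(m/\eta)\|h\|^2$. Exchangeability of the inputs gives the second claim. ∎

Write $w_t=(t+1)^{-a}$ and $W(n)=\sum_{t\le n}w_t\ge(n+1)^{1-a}$. We record three consequences, suppressing the index $i$ in $n_N$ and $\tau$. First, the triangle inequality and Lemma B.2 give

$$\sqrt{\mathrm{CSL}_a(z_i)}=\Big(\sum_{t\le T}w_t\nu_t(i)^2\Big)^{1/2}+O_P(1).\tag{2}$$

Second, Lemma B.1 and Markov's inequality give, for $\theta>0$,

$$\Pr\Big[\sum_{t\le n_N}w_t(\nu_t(i)-\xi_i)^2>\theta^2W(n_N)\ \Big|\ X\Big]\le\frac4{N\theta^2}.\tag{3}$$

Third, for $a<1$ and $c_a=1+1/(1-a)$,

$$\mathbb E\Big[\sum_{t\ge0}w_t\nu_t(i)^2\ \Big|\ X\Big]\le c_a\tau^{1-a}.\tag{4}$$

To see (4), use $\|P_te_i\|\le1$ when $t+1\le\tau$. For the remaining terms, use $w_t\le\tau^{-a}$ and Lemma B.2.

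## C PROOFS OF THE THEOREMS

### C.1 PROOF OF THEOREM 4.1

Take $\theta=\rho$ in (3), and recall that $|\xi_i|\ge2\rho$. With conditional probability at least $1-4/(N\rho^2)$,

$$\sum_{t\le n_N}w_t\nu_t(i)^2\ge\rho^2W(n_N)\ge\rho^2\Big(\frac m{C\eta N\delta_N(i)}\Big)^{1-a}.\tag{5}$$

Choose $N\ge16$ so that the failure probability is at most $\gamma/3$. By Lemma B.1, $T\ge n_N$ with probability tending to 1. By (4), the full noise sum is at most $3c_a\tau^{1-a}/\gamma$, except with probability $\gamma/3$. Both bounds diverge, so they absorb the error in (2). ∎

### C.2 PROOF OF THEOREM 4.2

Put $N=\lceil32/\rho^3\rceil$. Choose $\zeta\in(0,1)$ with $(C^2N\zeta)^{1-a}\le\rho^3/(32c_a)$, and put $M=(1+4/\zeta)^d$.

*Step 1: a typical radius.* Let $q(x)=\min\{r:\mu(B(x,r))\ge1/m\}$, and let $R$ be a median of $q$ under $\mu$. Non-atomicity gives $R>0$. Since $q\to0$ on the support, $R\to0$. The set $G_1=\{q\ge R\}$ has mass at least $1/2$. Around each of its points, the open ball of radius $R$ has mass at most $1/m$.

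*Step 2: tight clusters.* We use a standard covering argument (cf. Györfi et al., 2002). By Fubini's theorem,

$$\int\frac{\mu(B(x,R))}{\mu(B(x,\zeta R))}\,d\mu(x)=\int\!\!\int_{B(x',R)}\frac{d\mu(x)}{\mu(B(x,\zeta R))}\,d\mu(x')\le M.$$

Indeed, at most $M$ sets of diameter at most $\zeta R$ cover $B(x',R)$, and each contributes at most 1 to the inner integral. The ratio therefore exceeds $4M$ on mass at most $1/4$. Since $\mu\{q\le R\}\ge1/2$, the set

$$G_2=\{x:\mu(B(x,\zeta R))\ge1/(4Mm)\}$$

has mass at least $1/4$.

With probability at least $1/8-o(1)$, we have $x_1\in G_1$, $x_2\in G_2$ and $|x_1-x_2|>2R$. Given such a pair, the other inputs all avoid the open $R$-ball around $x_1$ with probability at least $(1-1/m)^{m-2}\ge1/e$. Conditionally on this, each lands in $B(x_2,\zeta R)$ independently with probability at least $1/(4Mm)$. Hence the event $E=\{\delta_1(1)\ge R,\ \delta_N(2)\le\zeta R\}$ satisfies

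$$\liminf_m\Pr[E]\ge\frac1{8e}\Pr\big[\mathrm{Poisson}(1/(4M))\ge N\big]=:2c.$$

*Step 3: an inversion.* Fix $X\in E$, and put $U=(8c_a/\rho)(Cm/(\eta R))^{1-a}$. By (4), the noise sum of sample 1 exceeds $U$ with probability at most $\rho/8$. By (5) and the choice of $\zeta$, the noise sum of sample 2 up to $n_N(2)$ is below $4U$ with probability at most $\rho/8$.

Now condition on $z_1$ being mislabeled and $z_2$ clean. This event is independent of $X$ and has probability at least $\rho/2$, so both bounds still hold with probability at least $1/2$. Since $U\to\infty$, (2) and Lemma B.1 show that the clean sample has the strictly larger score with probability at least $c-o(1)$. ∎

### C.3 PROOF OF THEOREM 4.3

**Part 1.** Given $x_i$, the quantity $m\,\mu(B(x_i,m^{-b}))$ tends to infinity for $b<1/D(x_i)$ and to zero for $b>1/D(x_i)$. Therefore, for fixed $N$,

$$\log(1/\delta_N(i))/\log m\to1/D(x_i)\quad\text{in probability}.\tag{6}$$

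By Theorem 4.1, $\log\mathrm{CSL}_a(z_i)/\log m\to(1-a)(1+1/D(x_i))$. When the two dimensions differ, they decide the order of the scores. They are i.i.d. and independent of the label flips, so both orders are equally likely. This proves Part 1.

**Geometry of a hierarchy.** For the address of $x_i$, put $S_n=-\sum_{j\le n}\log p_{\omega_j}$ and $Z_i=\min\{n:S_n\ge\log m\}$. Let $\bar p=\max_jp_j<1$, and fix an integer $u\ge1$.

The prefix of length $Z_i+u$ has mass at most $\bar p^u/m$, so another sample shares it with probability at most $\bar p^u$. For large $m$, the prefix of length $Z_i-1-u$ has mass at least $\bar p^{-u}/m$. At least $N$ other samples share that prefix, with probability tending to 1 as $u\to\infty$. Thus, for fixed $N$,

$$\log(1/\delta_N(i))=Z_i\log(1/\lambda)+O_P(1).\tag{7}$$

Let $H$ and $V$ be the mean and variance of $-\log p_{\omega_1}$. Imbalance gives $V>0$. Since $\Pr[Z_i\le n]=\Pr[S_n\ge\log m]$, the central limit theorem gives

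$$\frac{Z_i-H^{-1}\log m}{\sqrt{\log m}}\Rightarrow\mathcal N(0,V/H^3).\tag{8}$$

Within the support, a ball of radius $r$ lies between two prefix sets of length $\log r/\log\lambda+O(1)$. The strong law therefore gives the constant local dimension $H/\log(1/\lambda)$.

**Lemma C.1** (Scores governed by depth)**.** *Let $s$ be a nonnegative score that treats the indices symmetrically. Suppose $\log s_i=A_m+qZ_i+o_P(\sqrt{\log m})$, with $A_m$ deterministic and $q>0$ fixed. Then $s_1,s_2$ are strictly ordered as $Z_1,Z_2$ are, with probability tending to 1. Moreover, $\mathrm{AUROC}(s)\to1/2$ and $\sum_is_i=o_P(\sqrt m\,\|s\|)$.*

**Proof.** By (8) and independence, $(Z_1-Z_2)/\sqrt{\log m}$ has a nondegenerate Gaussian limit. This gives the claim about order. The $Z_i$ are independent of the label flips, which gives the AUROC.

Fix $A>1$, and let $G$ be the set of pairs $(i,j)$ with $s_i\le As_j$ and $s_j\le As_i$. The Gaussian limit gives $\mathbb E|G|=o(m^2)$. Outside $G$ we have $s_is_j\le(s_i^2+s_j^2)/A$. Applying Cauchy–Schwarz on $G$,

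$$\Big(\sum_is_i\Big)^2\le\Big(\frac{2m}A+\sqrt{|G|}\Big)\|s\|^2.$$

Let $m\to\infty$ and then $A\to\infty$. ∎

**Lemma C.2** (Many samples are memorized)**.** *In the square-loss model with $T=\infty$, $\sum_i\mathrm{mem}(z_i)\ge\rho m-O_P(m^{3/4})$.*

**Proof.** Condition on $X$. Then $\hat y_i=\operatorname{sign}(\sum_{j\ne i}c_{ij}y_j)$ for fixed coefficients $c_{ij}$, and

$$\mathrm{mem}(z_i)=\tfrac12(1-y_i\hat y_i)\ge\rho-\tfrac12\xi_i\hat y_i.$$

We follow the usual bound on the total influence of a threshold function (O'Donnell, 2014). Fix $i\ne j$ and all labels except $y_i,y_j$. Then $\xi_j\hat y_i$ depends only on $y_j$, and $\xi_i\hat y_j$ only on $y_i$. The conditional mean of the first is zero or has the sign of $c_{ij}$. That of the second has absolute value at most 1. Hence

$$\sum_{j\ne i}\big|\mathbb E[\xi_i\hat y_i\,\xi_j\hat y_j]\big|\le\mathbb E\Big[\hat y_i\sum_{j\ne i}\operatorname{sign}(c_{ij})\xi_j\Big]\le\sqrt m.$$

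Thus $\mathbb E(\sum_i\xi_i\hat y_i)^2\le m+m^{3/2}$, and Chebyshev's inequality finishes the proof. ∎

**Parts 2 and 3.** By Theorem 4.1 and (7), Lemma C.1 applies to $s=\mathrm{CSL}_a$. This proves Part 2. Together with Lemma C.2, it gives

$$\cos(s,\mathrm{mem})\le\frac{\sum_is_i}{\|s\|\,(\sum_i\mathrm{mem}(z_i))^{1/2}}\to0\quad\text{in probability}.\tag{9}$$

A constant score has cosine similarity $(m^{-1}\sum_i\mathrm{mem}(z_i))^{1/2}\ge\sqrt\rho-o_P(1)$. ∎

### C.4 PROOF OF THEOREM 4.4

Fix $i$ and write $\delta=\delta_1(i)\le1$.

*Step 1: local formulas.* A function $f=\sum_j\alpha_jk(x_j,\cdot)$ satisfies $f''=f$ away from the inputs, and $\partial_-f(x_i)-\partial_+f(x_i)=2\alpha_i$. If the next input is at $x_i+g$, then

$$\partial_+f(x_i)=\frac{f(x_i+g)-f(x_i)\cosh g}{\sinh g}.$$

If there is no next input, $\partial_+f(x_i)=-f(x_i)$. The left derivative is symmetric.

Let $F$ be the sum of $|f|$ over $x_i$ and its at most two adjacent inputs. Then $|\partial_\pm f(x_i)|$ and $|\alpha_i|$ are at most $2F/\delta$. Applying this to interpolants of unit vectors gives

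$$\|K^{-1}e_i\|\le4/\delta.\tag{10}$$

For $f_t$, write $F_t$ for this sum and $\alpha_t=(\eta/m)\sum_{u<t}r_u(i)$ for the $i$-th coefficient. We obtain

$$4\sum_tr_t(i)^2\alpha_t^2\le\mathrm{CSG}(z_i)\le\frac{16}{\delta^2}\sum_tr_t(i)^2F_t^2,$$

$$\mathrm{Curv}(z_i)=4\sum_t|r_t(i)\alpha_t|\le\frac8\delta\sum_t|r_t(i)|F_t.$$

*Step 2: lower bounds.* Let $n=n_N(i)$. Apply (3) with $a=0$ and $\theta=\rho/8$, together with Lemma B.2. With probability at least $1-256/(N\rho^2)-o(1)$,

$$\sum_{t\le n}(r_t(i)-\xi_i)^2\le(\rho/4)^2(n+1).$$

On this event, Cauchy–Schwarz gives $|\alpha_t|\ge\eta\rho n/(2m)$ for $(n+1)/2\le t\le n$. Also $|r_t(i)|\ge\rho$ for all but $(n+1)/16$ of the times $t\le n$. At least $n/4$ times satisfy both bounds. So, for some $c=c(N,\rho,\eta)>0$,

$$\mathrm{CSG}(z_i)\ge cm/\delta_N(i)^3,\qquad\mathrm{Curv}(z_i)\ge cm/\delta_N(i)^2.$$

*Step 3: upper bounds.* The vector $b_t$ lists the values on $X$ of $(I-\eta\Sigma)^th$, where $\Sigma=m^{-1}\sum_jk(x_j,\cdot)\otimes k(x_j,\cdot)$. Since $0\preceq\Sigma\preceq I$, we have $|b_t(j)|\le\|h\|$. Also $\mathbb E[\langle v,\xi\rangle^4\mid X]\le7\|v\|^4$ for every $v$.

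Because $f_t(X)=h(X)-b_t+(I-P_t)\xi$, it follows that $\mathbb E[F_t^4\mid X]=O(1)$ uniformly in $t$. Cauchy–Schwarz then gives

$$\mathbb E[r_t(i)^2F_t^2\mid X]=O\big(\|P_te_i\|^2+b_t(i)^2\big).\tag{11}$$

By Lemma B.2, $\mathrm{CSG}(z_i)=O_P(m/\delta^3)$.

For the curvature we must sum the square roots of (11). Let $\kappa$ be the least eigenvalue of $K$, and put $t_*=\lceil m/(\eta\kappa)\rceil$. On $[0,1]$, the function $u(1-u)^t$ is at most $1/(t+1)$, and it decreases for $u\ge1/(t+1)$. Splitting the sum at $t_*$ gives

$$\sum_t\|P_tK\|\le(m/\eta)(2+\log t_*).$$

By (1), $1/\kappa\le Cm/\min_j\delta_1(j)$. Some two addresses share $n$ initial digits with probability at most $m^2\bar p^n$, so $\log t_*=O_P(\log m)$. With (10), this yields $\sum_t\|P_te_i\|=O_P(m\log m/\delta)$.

For $t\ge m$, the bound $\|K^{1/2}P_m\|^2\le1/\eta$ gives

$$|b_t(i)|\le\|h\|\,\|K^{1/2}P_te_i\|\le\eta^{-1/2}\|h\|\,\|P_{t-m}e_i\|.$$

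The first $m$ values of $|b_t(i)|$ sum to at most $m\|h\|$. Hence $\mathrm{Curv}(z_i)=O_P(m\log m/\delta^2)$.

By Steps 2 and 3 and (7), Lemma C.1 applies to CSG and Curv, as it does to $\mathrm{CSL}_0$. This gives the limit of the AUROC, and (9) gives the limit of the cosine similarity.

*Step 4: ranking by memorization.* Let the adjacent inputs be at distances $g_-,g_+$ from $x_i$, with labels $y_-,y_+$. The leave-one-out interpolant at $x_i$ equals

$$\frac{y_-\sinh g_++y_+\sinh g_-}{\sinh(g_-+g_+)}.$$

Its sign is the label of the nearest neighbor, and ties in distance have probability zero. For an extreme input, the prediction is a positive multiple of its one neighbor's label.

With probability tending to 1 over $X$, samples 1 and 2 and their nearest neighbors are four distinct samples, and each of the two pairs shares a clean label. Given such an $X$, the two memorization scores are independent Bernoulli variables with mean $2\rho(1-\rho)$. Conditioning on their values thus changes the law of $X$ by $o(1)$ in total variation. The order of the scores follows that of $Z_1,Z_2$, so $\mathrm{AUROC}_{\rm mem}\to1/2$. ∎

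### C.5 PROOF OF THEOREM 4.5

Write $s=\mathrm{CSL}^L$. Let $I_t$ be the index sampled at step $t$, and let $A_j$ be the set of indices in component $j$. Convexity and $\psi'^2\le\psi$ give the standard inequality (cf. Ji & Telgarsky, 2019)

$$\|f_{t+1}-v\|^2\le\|f_t-v\|^2-\eta\,\ell_t(I_t)+2\eta\,\psi(y_{I_t}v(x_{I_t})),\qquad v\in\mathcal H.\tag{12}$$

*Step 1: an upper bound on component $j$.* For small $r$, regularity gives $\Pr[\delta_1(i)\le r\mid i\in A_j]=O(mr^{D_j})$. Since all $D_j\ge1$, every neighbor distance exceeds $m^{-3}$ with probability tending to 1. Integrating the tail of $1/\delta_1(i)$ up to $m^3$ gives

$$\sum_{i\in A_j}1/\delta_1(i)=O_P(m^{1+\beta_j}\log m).$$

Let $\varphi_i$ be the minimum-norm interpolant of $e_i$, and put $v_j=\sum_{i\in A_j}\xi_i\varphi_i$. By (1) and independence of the noise, $\|v_j\|^2=O_P(m^{1+\beta_j}\log m)$.

The function $h+\sum_jv_j$ interpolates the labels. Let $v$ be this function multiplied by $\log(T+1)$, so that each of its losses is at most $1/(T+1)$. Summing (12) gives $\|f_{T+1}\|\le2\|v\|+2$ for every sequence of indices. On the other hand,

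$$\langle f_{T+1},v_j\rangle=\eta\sum_{t\le T}\mathbf 1\{I_t\in A_j\}\,|\xi_{I_t}|\,\big|\psi'(y_{I_t}f_t(x_{I_t}))\big|.$$

We have $|\xi_i|\ge2\rho$ and $|\psi'|=1-e^{-\psi}\ge\min\{\psi,L\}/(1+L)$. Averaging over the sampled indices gives

$$\frac1m\sum_{i\in A_j}\mathbb E[s_i\mid X,y]\le\frac{1+L}{2\rho\eta}(2\|v\|+2)\|v_j\|.$$

By Markov's inequality and exchangeability, for every $\varepsilon>0$,

$$\Pr\big[i\in A_j,\ s_i>m^{1+(\beta_1+\beta_j)/2+\varepsilon}\big]\to0.\tag{13}$$

*Step 2: exchanging two labels.* Fix $N$ and $\varepsilon\in(0,\beta_j)$. Put $r=m^{-\beta_j+\varepsilon}$ and $n=\lfloor m/r\rfloor\le T$. By regularity, component $j$ can be partitioned into $O(r^{-D_j})=o(m)$ cells of diameter at most $r$. For large $m$, $y^*$ is constant on each cell.

Call a sample *crowded* if its cell holds more than $N$ samples. All but $o(m)$ samples in $A_j$ are crowded. Given $X$, let $\pi$ cyclically permute the samples in each cell.

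Fix a crowded $i$ and $1\le q\le N$, and put $i'=\pi^q(i)\ne i$. Let $\tilde f_t$ and $\tilde\ell_t$ denote the run with the labels of $i,i'$ exchanged and the same sampled indices. Given $X$, it has the same law as the original run.

Fix labels in the event $E_{i,q}$ that $i$ is clean and $i'$ is mislabeled. Put $G_t=\tilde f_t-f_t$ and $\Delta_t=G_t(x_i)-G_t(x_{i'})$. Since $\psi(-u)=\psi(u)+u$, the exchanged update is the original update map plus a perturbation. The perturbation is $-\eta y_ik(x_i,\cdot)$ when $I_t=i$, is $\eta y_ik(x_{i'},\cdot)$ when $I_t=i'$, and is zero otherwise.

The original map is nonexpansive (Hardt et al., 2016). Applying it to both runs changes their difference at $x_{I_t}$ by at most $\eta$. Expanding the square and averaging over $I_t$ gives

$$\mathbb E\|G_{t+1}\|^2\le\mathbb E\|G_t\|^2+\frac2m\mathbb E|\Delta_t|+\frac6m.$$

By (K1), $|\Delta_t|\le\sqrt{Cr}\,\|G_t\|$. Hence $Q=r\max_{t\le n}\mathbb E\|G_t\|^2$ satisfies $Q\le2\sqrt{CQ}+6$. This gives $Q\le4C+12$, so $\mathbb E|\Delta_t|\le4C$ for $t\le n$.

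*Step 3: a lower bound for clean samples.* On $E_{i,q}$, three applications of $u\le\psi(-u)$ give

$$y_if_t(x_i)=y_if_t(x_{i'})+y_i\tilde f_t(x_i)-y_i\tilde f_t(x_{i'})-y_i\Delta_t\le\ell_t(i')+\tilde\ell_t(i)+\tilde\ell_t(i')+|\Delta_t|.$$

By (12) with $v=0$, the expected loss averaged over all samples and over $t<n$ is at most $2\log2$. Put $M_i=n^{-1}\sum_{t<n}(y_if_t(x_i))_+$. Since $\pi^q$ is a permutation and the two runs have the same law,

$$\frac1m\,\mathbb E\sum_{i\text{ crowded}}\ \sum_{q\le N}\mathbf 1_{E_{i,q}}M_i\le N(6\log2+4C)\le9CN.$$

A crowded clean sample has no mislabeled sample among its $N$ partners with probability $(1-\rho)^N$. So, for any $\gamma>0$, the expected fraction of indices that are clean, lie in $A_j$ and have $M_i>9CN/\gamma$ is at most $\gamma+(1-\rho)^N+o(1)$.

Every other clean sample in $A_j$ has margin at most $18CN/\gamma$ during at least half of the first $n$ steps. Its score is thus at least a constant times $n$. Since $\gamma$ and $N$ are arbitrary,

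$$\Pr\big[i\in A_j,\ z_i\text{ clean},\ s_i<m^{1+\beta_j-2\varepsilon}\big]\to0.\tag{14}$$

*Step 4: comparison.* For $j'<j$, the hypothesis gives $(\beta_1+\beta_j)/2<\beta_{j'}$. Take $\varepsilon$ small. By (13) and (14), a clean sample in component $j'$ outscores a mislabeled sample in component $j$ with probability tending to 1. Such a pair of components occurs with probability $(J-1)/(2J)$. ∎

### C.6 PROOF OF THEOREM 4.6

Here $a=1$, so $W(n)=\log n+O(1)$. Fix $N\ge16$. By (6), both $W(n_N)$ and $W(\lfloor\tau\rfloor)$ equal $(1+1/D(x_i))\log m+o_P(\log m)$. Lemma B.2 then gives

$$\mathbb E\Big[\sum_{t>n_N}w_t\nu_t(i)^2\ \Big|\ X\Big]\le W(\lfloor\tau\rfloor)-W(n_N)+1=o_P(\log m).$$

Combine this with (2), (3) and Lemma B.1. With probability at least $1-4/(N\theta^2)-o(1)$,

$$\Big|\sqrt{\mathrm{CSL}_1(z_i)}-|\xi_i|\sqrt{W(n_N)}\Big|\le\theta\sqrt{W(n_N)}+o_P(\sqrt{\log m}).$$

Taking $\theta$ small and then $N$ large proves the limit.

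If $D$ is constant, the mislabeled limit exceeds the clean one. If $D\ge1$, every clean limit is at most $8\rho^2$, while every mislabeled limit is strictly above $4(1-\rho)^2$. Finally, $8\rho^2\le4(1-\rho)^2$ when $\rho\le\sqrt2-1$. ∎

### C.7 PROOF OF THEOREM 4.7

Put mass $2/3$ uniformly on $[0,\varepsilon/3]$ with clean label $+1$. Put mass $1/3$ uniformly on $[2\varepsilon/3,\varepsilon]$ with clean label $-1$. The mean observed label $\bar y$ tends to $\bar h=(1-2\rho)/3$. Set $g=2^{1-a}\eta\bar h$.

Since $\|r_t\|^2\le m$, we have $\mathbb E\,r_t(1)^2\le1$. The weights are summable, so we can choose $t_0\ge1$, independently of $\varepsilon$ and $m$, such that

$$\Pr\Big[\sum_{t>t_0}w_tr_t(1)^2>g/2\ \Big|\ z_1\text{ mislabeled},\ z_2\text{ clean}\Big]\le\frac1{200}.$$

By Lemma B.1, $T\ge t_0$ for large $m$.

Replacing $K$ by the all-ones matrix gives the residuals $\bar r_t(i)=y_i-(1-(1-\eta)^t)\bar y$. The two update matrices have $\ell_\infty$ operator norm at most 2, and differ by at most $\varepsilon$ in that norm. Hence $\|r_t-\bar r_t\|_\infty\le t2^t\varepsilon$. Choose $\varepsilon$ so that the replacement changes each score up to time $t_0$ by at most $g/8$.

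When $\bar y\ge\bar h/2$, the label $-1$ has at least as large a value of $\bar r_t^2$ as the label $+1$ at every step. At $t=1$ the weighted difference is $2^{2-a}\eta\bar y\ge g$.

With probability $1/9$, both $x_1$ and $x_2$ lie in the minority class. The mislabeled sample then has label $+1$ and the clean sample has label $-1$. So the clean sample has the strictly larger score with probability at least $1/9-1/200-o(1)$, which exceeds $0.1$ for large $m$. ∎
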